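# COORDINATE-WISE ADAPTIVITY WITH NON-STATIONARY NOISE: THE PRICE OF COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stochastic optimization when each coordinate of the gradient has its own known, time-varying second moment bound. On separable objectives, coordinate-wise stepsizes let each coordinate profit fully from its quiet periods. We show that on coupled objectives no algorithm can do so in general. For smooth, strongly convex functions with fixed dimension and condition number, we determine the minimax error up to logarithmic factors. The result covers every array of moment bounds that exceed a constant multiple of the gradient scale.

For example, suppose that two halves of the coordinates exchange noise levels $m\le M$ a fixed number $J$ of times. When $M$ is small enough to be informative, the effective level is the geometric mean $m^{1-\theta^J}M^{\theta^J}$, where $\theta=d/(d+4)$. Reversing the noise in time can change the exponent of the rate. For general convex functions, we prove a lower bound for every $J$, and we match it for one exchange with $M\ge m\sqrt T$.

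## 1 INTRODUCTION

Zhang et al. (2022) explain the advantage of adaptive methods through noise whose intensity changes during training. If the $k$-th stochastic gradient has second moment $m_k^2$, stepsizes proportional to $1/m_k$ give a convex rate governed by the harmonic mean of the $m_k$. This *idealized baseline* can beat constant stepsizes by a power of the horizon $T$.

Their analysis uses one scalar stepsize, whereas RMSProp (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2014) use one per coordinate. They ask whether coordinate-wise updates give further acceleration. The natural hope is a separate harmonic mean for each coordinate, which would be a large gain when different coordinates are quiet at different times. We show that this hope fails:

*Coupling between coordinates limits the gain from non-stationary noise, for every algorithm, even when all noise levels are known.*

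**Contributions.** We first record the rates of scalar stepsizes, and of coordinate-wise stepsizes on separable functions (Theorem 1). Our main result is a lower bound, with an algorithm matching it up to logarithms, for arbitrary coordinate-wise noise satisfying Assumption 1 (Theorem 3). It concerns smooth, strongly convex functions with fixed dimension and condition number. The rate is given by a deterministic recursion, which we solve for alternating noise (Corollaries 5 and 6). Finally, we bound the possible improvement over the idealized baseline for general convex functions under alternating noise (Theorem 7).

## 2 Motivating observation: quiet gradients at the wrong point

Consider $f(x_1,x_2)$. Suppose that $\partial_1f$ can be measured only in the first half of the run, and $\partial_2f$ only in the second. While measuring $\partial_1f$, we do not yet know which value of $x_2$ will matter. Heuristically, accuracy $r$ then requires $1/r^2$ samples for each of $1/r$ candidate values. This gives $r=T^{-1/3}$ instead of $T^{-1/2}$.

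Earlier analyses do not capture this effect. Cheng et al. (2019) establish the optimality of diagonal stepsizes under geometric conditions that do not change with time. Condat and Richtárik (2026) design stepsizes for a prescribed scalar noise profile. Lower bounds for limited alternation are known in high dimension (Arjevani and Shamir, 2015; Eichner et al., 2019), and for communication in low-dimensional linear programming (Assadi et al., 2019).

The closest rates are those of Duchi et al. (2018) for optimization in a few non-adaptive batches. Multiscale perturbations, powers of $d/(d+2)$, and $d\log\log T$ rounds all appear there. Our algorithms are fully sequential, so batched lower bounds do not apply. Our noise also need not divide into rounds.

Let $\mathcal X=[-2R,2R]^d$. Throughout, $f$ is convex and differentiable on $\mathcal X$, with a minimizer $x^*\in[-R,R]^d$ and minimum $f^*$.

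**Definition 1 (coordinate-wise noise oracle).** *At iteration $k$, for any query $x_k\in\mathcal X$, the oracle returns $g_k$ such that, conditionally on the query and the past,*
$$\mathbb E[g_k]=\nabla f(x_k),\qquad \mathbb E[g_{k,i}^2]\le m_{k,i}^2\quad(i=1,\dots,d).$$

Until Section 5, $f$ is $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient, where $\kappa>1$. Algorithms may be randomized, and they know $T,R,\mu,\kappa$ and all $m_{k,i}$. The *minimax error* $\mathcal E$ is the infimum of the $\epsilon$ such that some algorithm achieves $f(\hat x)-f^*\le\epsilon$ with probability at least $1/2$ on every instance.

**Assumption 1.** *For all $k,i$, we have $m_{k,i}\ge5\kappa\sqrt d\,\mu R$.*

Only the constant is restrictive. Strong convexity forces $|\partial_if|\ge2\mu R$ somewhere in $\mathcal X$, so every valid oracle has $m_{k,i}\ge2\mu R$.

Write $\Lambda=\log_2(4T)$. Constants $C$ depend only on $d,\kappa$ and may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $\Lambda^C$.

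## 3 The benefit of coordinate-wise stepsizes without coupling

We begin with a standard estimate.

**Theorem 1.** *Let $m_k=\max_im_{k,i}$ and $A_k=1+\mu^2R^2\sum_{t\le k}m_t^{-2}$. Projected SGD from the origin, with $\eta_k=\mu R^2/(m_k^2A_k)$, satisfies*
$$\mathbb E\|x_{T+1}-x^*\|^2\le dR^2(1+\ln A_T)/A_T.$$

If $f$ is a sum of functions of single coordinates, the theorem applies to each coordinate separately.

**Corollary 2.** *Under Assumption 1, the following errors are attainable up to logarithms.*

1. *With scalar stepsizes:*
$$\frac{\mu R^2}{1+\mu^2R^2\sum_k\min_im_{k,i}^{-2}}.\qquad\text{(scalar baseline)}$$
2. *With coordinate-wise stepsizes, for separable $f$:*
$$\frac{\mu R^2}{1+\mu^2R^2\min_i\sum_km_{k,i}^{-2}}.\qquad\text{(separable baseline)}$$

The order of the minimum and the sum can make a large difference.

**Example 1.** *Split the coordinates into nonempty blocks $P,Q$ of sizes $p,q$. Split time into equal phases $0,\dots,J$, where $J\ge1$ and $4(J+1)$ divides $T$. In even phases, $P$ has level $m$ and $Q$ has level $M\ge m$. In odd phases, the levels are exchanged.*

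For $M\le\mu R\sqrt T$, the two baselines have orders $M^2/(\mu T)$ and $m^2/(\mu T)$. The noise has bounded variation, as in Zhang et al.: each sequence $m_{k,i}^2$ varies by at most $JM^2$ in total. When $J=1$, each sequence is monotone.

## 4 Coupled objectives: the minimax rate

We measure lengths in units of $R$ and gradients in units of $\mu R$. The rate is described by vectors $\rho_k\in(0,1]^d$, where $\rho_{k,c}$ represents the uncertainty in $\partial_cf$ near the minimizer before iteration $k$.

A *shape* is a vector $h\in((0,1]\cup\{\infty\})^d$ with at least one finite entry. It gives the side lengths of a box, and $h_{\min}$ denotes its smallest entry. For $\rho\in(0,\infty)^d$ and $h\in(0,\infty]^d$, let
$$N(\rho,h)=\max_{|S|=|S'|}\frac{\prod_{c\in S}\rho_c}{\prod_{i\in S'}h_i}=\prod_{i=1}^d\max\{1,\rho_i^\downarrow/h_i^\uparrow\}.\tag{1}$$
Here $S,S'$ are possibly empty sets of coordinates, and the arrows denote decreasing and increasing rearrangement.

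Starting from $\rho_1=(1,\dots,1)$, define
$$I_{k,i}(h)=\sum_{t\le k}\frac{\mu^2R^2}{m_{t,i}^2N(\rho_t,h)},\qquad a_k(h)=\min_i\min\Big\{h_i^2,\frac{h_i}{\sqrt{I_{k,i}(h)}}\Big\},\qquad \rho_{k+1,c}=\sup_h\frac{a_k(h)}{h_c},\tag{2}$$
where the supremum runs over all shapes.

The number $N$ counts the boxes of shape $h$ that may still contain the minimizer. Queries must be shared among these boxes, so $I_{k,i}$ is the information about $\partial_if$ collected in the correct one. The quantity $a_k(h)$ is the height of the tallest bump on that box that has bounded curvature and remains undetected. Its slope in direction $c$ is $a_k(h)/h_c$. The last step resembles the modulus of continuity of Donoho and Liu (1991), with a sampling design that depends on earlier values of the modulus.

**Theorem 3.** *Fix $d\ge1$ and $\kappa>1$. For every $T$ and every array $(m_{k,i})$ satisfying Assumption 1,*
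$$\Lambda^{-C}\mu R^2\|\rho_{T+1}\|^2\ \le\ \mathcal E\ \le\ \Lambda^{C}\mu R^2\|\rho_{T+1}\|^2.$$

**Remark 4.** *The lower bound uses independent additive Gaussian noise with variances exactly $m_{k,i}^2/2$. It therefore also holds for the coordinate-wise version of the variance oracle of Zhang et al., with queries anywhere in $\mathbb R^d$. Since $\kappa$ may be any constant above $1$, weak coupling suffices.*

Algorithm 1 attains the upper bound. Let $\mathcal H$ contain the shapes with entries in $\{2^{-D},\dots,\frac12,1,\infty\}$, where $D=\lceil\log_2T\rceil$. Put $B_h=\{u:|u_i|\le\min(h_i,1)\ \forall i\}$. Appendix C specifies the estimates $G_{k,c}$ and the parameter $\Gamma\le\Lambda^C$.

**Algorithm 1** Elimination with random shapes ($\mu=R=1$)

1. Let $Z_1$ be a grid in $[-1,1]^d$ of mesh $1/\lceil\kappa dT\rceil$.
2. For $k=1,\dots,T$:
   - Draw $h$ uniformly from $\mathcal H$, and query a uniform point $x_k$ of $Z_k+B_h$.
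   - For $x\in Z_k$ and each $c$, compute the estimate $G_{k,c}(x)$ of $\partial_cf(x)$.
   - Set $Z_{k+1}=\{x\in Z_k:|G_{k,c}(x)|\le\frac23\Gamma\rho_{k+1,c}\ \forall c\}$. If this set is empty, return $0$.
3. Return any point of $Z_{T+1}$.

The estimator splits $\partial_cf$ into one term per shape. Integration by parts allows a term to be estimated from a different, quieter coordinate.

### 4.1 Discussion of the convergence rate

We solve (2) for Example 1. Put $\theta=d/(d+4)$.

**Corollary 5.** *Suppose Assumption 1 holds, $p=q$, $M\le\mu R\sqrt T$ and $J\le\Lambda$. Then*
$$\mathcal E=\tilde\Theta\left(\frac{\big(m^{1-\theta^J}M^{\theta^J}\big)^2}{\mu T}\right).$$
*The lower bound holds for every $J$.*

When $M/m$ is a fixed positive power of $T$, this has two consequences.

- For fixed $J$, only a fraction $1-\theta^J\le4J/(d+4)$ of the separable gain survives in the exponent.
- The number of exchanges needed to reach the separable baseline, up to logarithms, is $(1+o(1))\ln\ln T/\ln(1+4/d)$.

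Thus slow variation, which helps moment estimation, can obstruct coordinate-wise acceleration.

| | Scalar baseline | Minimax | Separable baseline |
|---|---|---|---|
| Setting of Corollary 5 | $\frac{M^2}{\mu T}$ | $\frac{m^{2-2\theta^J}M^{2\theta^J}}{\mu T}$ | $\frac{m^2}{\mu T}$ |
| Convex, $J=1$, $M=m\sqrt T$ | $Rm$ | $RmT^{-\min\{\frac12,\frac4{d+4}\}}$ | $RmT^{-\frac12}$ |

Table 1: Rates in Example 1 with $p=q$, up to logarithms. The second row is discussed in Section 5.

**Corollary 6.** *Let $J=1$, $m=5\kappa\sqrt d\,\mu R$ and $M=m\sqrt T$. Then $\mathcal E=\tilde\Theta(\mu R^2T^{-\gamma})$, where*
$$\gamma=\frac2{\min(p,q)+2}\quad\text{if }p\ge2,\qquad\qquad\gamma=\frac d{2d-1}\quad\text{if }p=1.$$

**Reversing time.** For $d=3$, the choice $(p,q)=(1,2)$ gives $T^{-3/5}$, and its time reversal $(2,1)$ gives $T^{-2/3}$. Hence no formula that is symmetric in the iterations, such as a harmonic mean, can describe the minimax rate.

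## 5 Extensions of Thm 3

**General convex functions.** We now drop smoothness, strong convexity and Assumption 1, and write $\mathcal E_{\rm cvx}$ for the minimax error. In Example 1, the idealized baseline of Zhang et al. has order $RM/\sqrt T$. Applied to each coordinate of a separable function, it gives order $Rm/\sqrt T$.

**Theorem 7.** *Consider Example 1 with $p=q$ and $T\ge100d$.*

*(a) If $M\le m\sqrt T$, then*
$$\mathcal E_{\rm cvx}=\tilde\Omega\left(\frac{RM}{\sqrt T}\Big(\frac mM\Big)^{\min\{1,\,2(1-\theta^J)\}}\right).$$

*(b) If $J=1$ and $M\ge m\sqrt T$, then $\mathcal E_{\rm cvx}=\tilde\Theta\big(RmT^{-\min\{1/2,\,4/(d+4)\}}\big)$.*

In case (a), no method improves on the idealized baseline by more than $\tilde O((M/m)^{8J/(d+4)})$. This includes methods with momentum or full-matrix preconditioning. In case (b), the separable rate is attainable up to logarithms for $d=2,4$, and for no larger even $d$.

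## 6 Conclusions

For smooth, strongly convex problems with fixed dimension and condition number, recursion (2) determines up to logarithms how much can be gained from coordinate-wise non-stationary noise. The gain depends on the dimension and on the order in which coordinates become quiet.

Several questions remain. We have not matched Theorem 7(a) in general. Algorithm 1 needs the noise levels, and its grid is exponential in $d$. Our constants also depend on $d$, so the results do not address dimensions that grow with $T$.

## A Proof of Theorem 1

In Appendices A–E, we replace $f$ by $f(Rx)/(\mu R^2)$, so that $\mu=R=1$.

Let $e_k=\mathbb E\|x_k-x^*\|^2$. Strong convexity and non-expansiveness of projection give
$$e_{k+1}\le(1-\eta_k)e_k+d\eta_k^2m_k^2.$$
Multiplying by $A_k$ yields $A_ke_{k+1}\le A_{k-1}e_k+d(A_k-A_{k-1})/A_k$. Now sum over $k$, using $A_0=1$, $e_1\le d$ and $(A_k-A_{k-1})/A_k\le\ln(A_k/A_{k-1})$. Corollary 2 follows from smoothness and Markov's inequality. □

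## B Key Lemmas

By (1), $N$ is nondecreasing in $\rho$ and nonincreasing in $h$. Moreover,
$$N(b\rho,bh)=N(\rho,h)\quad(b>0),\qquad N(b\rho,h)\le b^dN(\rho,h)\quad(b\ge1).\tag{3}$$

**Lemma 8.** *Coordinate-wise, $\rho_k/\sqrt2\le\rho_{k+1}\le\rho_k$ and $T^{-1/2}\le\rho_{T+1}\le1$.*

*Proof.* Set $I_0=0$, which is consistent with $\rho_1$. We have
$$a_k(h)=\min_{i:h_i<\infty}h_i\big/\sqrt{\max\{h_i^{-2},I_{k,i}(h)\}}.$$
Each maximum is at least $1$ and grows by at most $1$ per step. This proves the first claim. For the second, use the shape with $h_c=1$ and all other entries infinite, together with $I_{T,c}\le T$. □

The next lemma explains why the same $N$ appears in both bounds. For $s\in(0,\infty)^d$, let $Z(s)=\{x\in\mathcal X:|\partial_cf(x)|\le s_c\ \forall c\}$.

**Lemma 9.**

*(a) If $f$ is $1$-strongly convex and $Z\subset Z(s)\cap[-1,1]^d$ is finite, then $\operatorname{vol}(Z+B_h)\le CN(s,h)\operatorname{vol}B_h$ for every shape $h$.*

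*(b) There are a symmetric matrix $H$ and $\lambda>0$, depending only on $d,\kappa$, with the following property. If $\|\nabla^2f-H\|\le\lambda$ everywhere, then $f$ is $1$-strongly convex and $\kappa$-smooth. Also, for all $y\in\mathbb R^d$ and $w\in(0,\infty]^d$,*
$$\operatorname{vol}\{x\in Z(s):|x_i-y_i|<w_i\ \forall i\}\le C\,\frac{\prod_cs_c}{N(s,w)}.$$

*Proof.* (a) For $b>0$, cover $\prod_c[-s_c,s_c]$ by $C\prod_c\max(1,s_c/b)$ cubes of side $b$. The preimage of each cube under $\nabla f$ has diameter at most $\sqrt d\,b$. Its part in $[-1,1]^d$ is therefore covered by $C\prod_i\max(1,b/h_i)$ translates of $B_h$.

Let $j$ count the indices with $s_i^\downarrow>h_i^\uparrow$. Choose $b=\max(h_j^\uparrow,s_{j+1}^\downarrow)$, omitting undefined entries. Then $h_i^\uparrow\le b\le s_i^\downarrow$ for $i\le j$, and $s_i^\downarrow\le b\le h_i^\uparrow$ for $i>j$. The two products therefore multiply to $N(s,h)$. Adding $B_h$ to a translate of $B_h$ multiplies its volume by $2^d$, which proves (a).

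(b) Every minor is a nonzero polynomial on symmetric matrices, because all minors of the Hilbert matrix are nonzero. So we can choose $H$ with spectrum in $(1,\kappa)$ and no vanishing minor.

For $|S|=|S'|$, the linear map $x\mapsto((x_i)_{i\in S'},((Hx)_c)_{c\notin S})$ is then invertible. If $\lambda$ is small, the spectrum of $\nabla^2f$ lies in $[1,\kappa]$, and the map
$$\Phi(x)=\big((x_i)_{i\in S'},(\partial_cf(x))_{c\notin S}\big)$$
satisfies $\|\Phi(x)-\Phi(x')\|\ge\|x-x'\|/C$. The volume in question is thus at most $C\prod_{i\in S'}w_i\prod_{c\notin S}s_c$. Minimize over $S,S'$. □

We also use a form of the mean estimator of Catoni (2012). Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Lemma 10.** *Let $Y_1,\dots,Y_k$ be adapted, and let $\mathcal A_1\supset\dots\supset\mathcal A_k$ be events with $\mathcal A_t$ determined before step $t$. Suppose that on $\mathcal A_t$, the variable $Y_t$ has conditional mean $y$ and conditional second moment at most a deterministic $v_t$. Put $W=\sum_t1/v_t$, $b_t=1/(v_t\sqrt W)$ and $\hat y=W^{-1/2}\sum_t\operatorname{clip}(b_tY_t)$. Then*
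$$\mathbb P\big(\mathcal A_k,\ |\hat y-y|>u/\sqrt W\big)\le2e^{1-u}.$$

*Proof.* The inequality $e^{\operatorname{clip}(z)}\le1+z+z^2$ and successive conditioning give
$$\mathbb E\exp\Big(\pm\sum_t\mathbf 1_{\mathcal A_t}\big(\operatorname{clip}(b_tY_t)-b_ty\big)\Big)\le\exp\Big(\sum_tb_t^2v_t\Big)=e.$$
Apply Markov's inequality, noting that $\sum_tb_t=\sqrt W$. □

## C Proof of Theorem 3: upper bound

**Decomposition.** We use a tensor-product multiscale expansion, as in hyperbolic wavelet approximation (DeVore et al., 1998). Let $\varphi$ be a smooth even probability density supported in $(-1,1)$, and let $\varphi_b(u)=\varphi(u/b)/b$. Put $\psi_\infty=\varphi_1$, and $\psi_b=\varphi_{b/2}-\varphi_b$ for $b\le1$.

Fix $c$. For $h\in\mathcal H$ with $h_c<\infty$, let $\Psi_h(u)=\prod_i\psi_{h_i}(u_i)$, except that the $c$-th factor is $\psi_1+\psi_\infty$ when $h_c=1$. These kernels sum to $\prod_i\varphi_{2^{-D-1}}(u_i)$. Hence, for $x\in[-1,1]^d$,
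$$\Big|\partial_cf(x)-\sum_hy_h(x)\Big|\le C/T,\qquad\text{where } y_h=\Psi_h*\partial_cf.\tag{4}$$

Each term satisfies
$$|y_h(x)|\le Ch_{\min}^2/h_c.\tag{5}$$
If $h_{\min}=1$, this follows from $\|\nabla f\|\le C$. Otherwise, write $y_h=(\partial_c\Psi_h)*f$ and take $i$ with $h_i=h_{\min}$. The $i$-th factor of $\partial_c\Psi_h$ annihilates affine functions, and $\|\partial_c\Psi_h\|_1\le C/h_c$. Taylor expansion in coordinate $i$ gives (5).

For every $i$ with $h_i<\infty$, there is also a kernel $\Psi_{h,i}$ supported in $B_h$ such that
$$y_h=\Psi_{h,i}*\partial_if,\qquad|\Psi_{h,i}|\le\frac{Ch_i}{h_c\operatorname{vol}B_h}.\tag{6}$$
For $i=c$, take $\Psi_h$. For $i\ne c$, differentiate its $c$-th factor and replace its $i$-th factor by the compactly supported primitive. Integration by parts gives (6).

**The estimator.** Let $\beta=C_1|\mathcal H|$ and $\Gamma=\Lambda\beta^{d+2}$, with $C_1$ sufficiently large. Let $x^\circ$ be a grid point nearest to $x^*$, so that $\|\nabla f(x^\circ)\|\le1/T$. We will maintain the invariant
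$$x^\circ\in Z_t\subset Z(\Gamma\rho_t),\tag{7}$$
which holds at $t=1$.

At step $k$, let $G_{k,c}(x)$ be the sum over $h$ of the following estimates of $y_h(x)$. Put $h'=(\beta/\Gamma)h$. Since $a_k(h')\le h'_c\rho_{k+1,c}$, one of two cases applies.

*Case 1: $(h'_{\min})^2\le h'_c\rho_{k+1,c}$.* Estimate $y_h(x)$ by zero. By (5), the error is at most $C(\Gamma/\beta)\rho_{k+1,c}$.

*Case 2: some $i$ with $h_i<\infty$ satisfies $(h_i/h_c)I_{k,i}(h')^{-1/2}\le\rho_{k+1,c}$.* Let $\pi_t$ be the conditional density of $x_t$, and set
$$Y_t=\Psi_{h,i}(x-x_t)\,g_{t,i}/\pi_t(x_t).$$
Let $\mathcal A_t$ be the event that $x\in Z_t$ and that (7) holds through index $t$. On $\mathcal A_t$, Lemma 9(a) and (3) show that throughout $x+B_h$,
$$1/\pi_t\le C|\mathcal H|N(\Gamma\rho_t,h)\operatorname{vol}B_h\le C|\mathcal H|\beta^dN(\rho_t,h')\operatorname{vol}B_h.$$
By (6), $Y_t$ then has conditional mean $y_h(x)$ and conditional second moment at most
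$$v_t=C|\mathcal H|\beta^d(h_i/h_c)^2N(\rho_t,h')m_{t,i}^2.$$
Use the estimator of Lemma 10. The condition defining this case gives $W^{-1/2}\le C\sqrt{|\mathcal H|\beta^d}\,\rho_{k+1,c}$.

**Conclusion.** There are at most $(2T)^C$ tuples $(k,c,h,x)$. Apply Lemma 10 with $u=C\Lambda$ and take a union bound. With probability at least $3/4$, whenever (7) holds through index $k$, all $x\in Z_k$ and all $c$ satisfy
$$|G_{k,c}(x)-\partial_cf(x)|\le\frac CT+C|\mathcal H|\Big(\frac\Gamma\beta+\Lambda\sqrt{|\mathcal H|\beta^d}\Big)\rho_{k+1,c}\le\frac\Gamma3\rho_{k+1,c}.$$
The last step uses Lemma 8 and the choice of $C_1$. The elimination rule therefore preserves (7). By strong convexity, the output satisfies
$$f(\hat x)-f^*\le\tfrac12\|\nabla f(\hat x)\|^2\le\tfrac12\Gamma^2\|\rho_{T+1}\|^2.\qquad\square$$

## D Proof of Theorem 3: lower bound

We add Gaussian bumps to a quadratic. While the bumps at the minimizer are poorly measured, its posterior location is spread out, so the next query is unlikely to measure them.

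Let $K=C_2\Lambda$, $\varepsilon=K^{-3}$ and $\nu=\varepsilon^d$, with $C_2$ sufficiently large. Constants $C$ below do not depend on $C_2$.

**The prior.** Split $\{1,\dots,T\}$ into maximal intervals $E_1,\dots,E_\ell$ on which every $\lfloor\log_2\rho_{t,c}\rfloor$ is constant. Let $\tau_j=\max E_j$, $r^j=\rho_{\tau_j+1}$ and $s^j=\varepsilon\nu r^j$. Lemma 8 gives $\ell\le C\Lambda$, and $\rho_t\le3r^j$ for $t\in E_j$.

Call each pair $(j,c)$ a *layer*. For each layer, use (2) to choose a shape $h$ with $h_c<\infty$ and
$$a:=a_{\tau_j}(h)\ge h_cr_c^j/2.$$
Since $a\le h_{\min}^2$, we have $h_{\min}\ge1/(2\sqrt T)$.

Tile $\mathbb R^d$ by cells with sides $\nu h_i$, and keep those that meet $\mathcal X$. Fix a smooth $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For a cell of this layer with center $z$, define
$$\phi_z(x)=s_c^j(x_c-z_c)\prod_{i:h_i<\infty}\chi\Big(\frac{x_i-z_i}{\nu h_i}\Big).$$
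The index $z$ also records the layer. On its own cell, $\nabla\phi_z=s_c^je_c$. Everywhere,
$$|\partial_i\phi_z|\le C\varepsilon\nu a/h_i,\qquad\|\nabla^2\phi_z\|\le C\varepsilon a/h_{\min}^2\le C\varepsilon.\tag{8}$$

Take $H$ from Lemma 9(b) and independent standard Gaussians $\xi_z$. Set
$$f(x)=\tfrac12x^\top Hx+\sum_z\xi_z\phi_z(x).$$
The oracle adds independent $\mathcal N(0,m_{t,i}^2/2)$ noise to coordinate $i$ at step $t$.

Let $\mathcal G$ be the event that all $|\xi_z|\le K$. Each point lies in at most $3^d$ supports per layer. On $\mathcal G$, (8) therefore gives
$$\|\nabla^2f-H\|\le C\Lambda K\varepsilon\le\lambda,\qquad\|\nabla f(0)\|<1.$$
So $f$ belongs to our class, with $\|x^*\|<1$. Also $\|\nabla f\|\le3\kappa\sqrt d$ on $\mathcal X$, so the oracle is valid by Assumption 1.

There are at most $(KT)^C$ cells, and every $s_c^j\ge(KT)^{-C}$. The Gaussian tail bound thus gives, for all $j$,
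$$\mathbb P(\mathcal G\text{ fails})\le(KT)^Ce^{-K^2/2}\le\delta\prod_cs_c^j,\qquad\text{where }\delta=(KT)^{-d}.\tag{9}$$

**The posterior.** Condition on the algorithm's random seed. Each query is then a function of earlier answers. After $k$ steps, the posterior of $\xi$ is therefore Gaussian, and its precision matrix $\Omega$ has diagonal entries $1+V_z(k)$, where
$$V_z(k)=\sum_{t\le k}\sum_i2m_{t,i}^{-2}\big(\partial_i\phi_z(x_t)\big)^2.$$

Let $L_k$ be the set of $x\in\mathcal X$ such that, in every layer $(j,c)$, the cell $z$ containing $x$ satisfies $V_z(\min(k,\tau_j))\le1$. These sets decrease, and $L_0=\mathcal X$.

**Lemma 11.** *Let $t\in E_j$, or let $t=T+1$ and $j=\ell$. Let $y$ be determined by the first $t-1$ answers, and let $w\in(0,\infty]^d$. Then*
$$\mathbb P\big(\mathcal G,\ x^*\in L_{t-1},\ |x_i^*-y_i|<w_i\ \forall i\big)\le C/N(s^j,w)+C\delta.$$

*Proof.* The argument is of Kac–Rice type (Azaïs and Wschebor, 2009). Write $s=s^j$. Let $\Sigma(x)$ be the covariance of $\nabla f(x)$ under the posterior $\mathbb P_{t-1}$ after $t-1$ steps.

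By Cauchy–Schwarz, $\Omega^{-1}\succeq e_ze_z^\top/\Omega_{zz}$. For $x\in L_{t-1}$, apply this to its cell in layer $(j,c)$ to obtain $\Sigma(x)\succeq s_c^2e_ce_c^\top/2$. Averaging over $c$ gives $\Sigma(x)\succeq\operatorname{diag}(s_c^2)/(2d)$. Hence, on the event in the lemma, $x^*$ lies in the open set
$$U=\big\{x\in\operatorname{int}\mathcal X:\ \Sigma(x)\succ\operatorname{diag}(s_c^2)/(3d),\ |x_i-y_i|<w_i\ \forall i\big\}.$$
This set is determined by the first $t-1$ answers.

Fix $x\in U$, and let $\pi$ be the posterior density of $\nabla f(x)$. If $|v_c|\le s_c$ for all $c$, then
$$\pi(v_0+v)\pi(v_0-v)=\pi(v_0)^2e^{-v^\top\Sigma(x)^{-1}v}\ge e^{-3d^2}\pi(v_0)^2.$$
Thus $\pi(v_0)\le C(\pi(v_0+v)+\pi(v_0-v))$. Integrate over these $v$, and then over $\|v_0\|\le\eta$, where $\eta\le\min_cs_c$. This gives
$$\mathbb P_{t-1}(\|\nabla f(x)\|\le\eta)\le\frac{C\eta^d}{\prod_cs_c}\,\mathbb P_{t-1}(x\in Z(2s)).$$

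On $\mathcal G\cap\{x^*\in U\}$, the set $\{x\in U:\|\nabla f(x)\|\le\eta\}$ contains a ball of radius $\eta/\kappa$ for all small $\eta$. Fatou's lemma and Fubini's theorem now give
$$\mathbb P(\mathcal G,\ x^*\in U)\le\frac C{\prod_cs_c}\,\mathbb E\operatorname{vol}(U\cap Z(2s)).$$
On $\mathcal G$, bound the volume by Lemma 9(b). Off $\mathcal G$, bound it by $4^d$ and use (9). □

**The minimizer stays in $L_T$.** Fix a layer $(j,c)$ with shape $h$. On $\mathcal G$, let $z$ be its cell containing $x^*$. A query can increase $V_z$ only if $|x_{t,i}-x_i^*|<2\nu h_i$ for all $i$.

For $t\in E_{j'}$, (3) gives $N(s^{j'},2\nu h)\ge(\varepsilon/6)^dN(\rho_t,h)$. Also $N(\rho_t,h)\le(2\sqrt T)^d\le1/\delta$. Lemma 11 and (8) therefore yield
$$\mathbb E\sum_{t\le\tau_j}\mathbf 1\{\mathcal G,\ x^*\in L_{t-1}\}\big(V_z(t)-V_z(t-1)\big)\le C\varepsilon^{2-d}\nu^2\sum_i\frac{a^2}{h_i^2}I_{\tau_j,i}(h)\le C\varepsilon^{2-d}\nu^2.$$
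The last step is the definition of $a$.

If $\mathcal G$ holds and $x^*\notin L_T$, consider the first step at which $x^*$ leaves. At that step, the sum inside the expectation exceeds $1$ for some layer. Markov's inequality and a union bound over layers give
$$\mathbb P(\mathcal G,\ x^*\notin L_T)\le C\Lambda\varepsilon^{2-d}\nu^2\le C/K.\tag{10}$$

**Conclusion.** Choose $c$ maximizing $\rho_{T+1,c}$. Apply Lemma 11 with $t=T+1$, $y=\hat x$, $w_c=s_c^\ell/K$, and all other $w_i$ infinite. Then $N(s^\ell,w)\ge K$. Together with (9) and (10), this shows that with probability at least $1-C/K\ge3/4$, the event $\mathcal G$ holds and
$$f(\hat x)-f^*\ge\tfrac12(s_c^\ell/K)^2\ge\frac{\|\rho_{T+1}\|^2}{2dK^{6d+8}}.$$
After averaging over the seed, some fixed $\xi$ in $\mathcal G$ forces this error with probability at least $3/4$. □

## E Proofs of Corollaries 5 and 6

**Lemma 12.** *Let $S$ omit $n$ coordinates, and let $u,w>0$. Suppose that at the start of a time interval, $\rho_c\le u$ for $c\notin S$. Suppose also that throughout the interval, $m_{t,c}\le m$ for $c\in S$. If the interval has at least $Cm^2w^{-2}\max(1,u/w)^n$ steps, then at its end $\rho_c\le w$ for all $c\in S$.*

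*Proof.* Suppose that currently $\max_{c\in S}\rho_c\le2v$, where $v<1$. Shapes with $h_{\min}\le v$ always satisfy $a_k(h)/h_c\le v$.

Every other shape has $N(\rho_t,h)\le2^d\max(1,u/v)^n$ from now on. After $\lceil2^dm^2v^{-2}\max(1,u/v)^n\rceil$ steps, it therefore satisfies $a_k(h)/h_c\le I_{k,c}(h)^{-1/2}\le v$ for $c\in S$. Thus $\max_{c\in S}\rho_c\le v$.

Sum these step counts over the values $v=2^iw<1$, $i\ge0$. □

**Proof of Corollary 5.** Let $n=d/2$ and $u_j=m^{1-\theta^j}M^{\theta^j}/\sqrt T$. The $u_j$ are nonincreasing and at most $1$, and
$$u_j^{n+2}=(m^2/T)\,u_{j-1}^n.\tag{11}$$

*Lower bound.* We claim that at the end of phase $j$, we have $\rho_c\ge u_j/2$ on the block with level $M$. Take $h_i=u_j/2$ on that block and $h_i=\infty$ elsewhere. By induction and monotonicity, $N(\rho_t,h)\ge(u_{j-1}/u_j)^n$ in all earlier phases. On that block, (11) gives
$$I_{k,i}(h)\le T/M^2+(T/m^2)(u_j/u_{j-1})^n\le2u_j^{-2},$$
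where the second term is absent for $j=0$. The claim follows from (2).

*Upper bound.* Put $b=C\sqrt{J+1}$ with $C$ large. Apply Lemma 12 to all coordinates, at level $M$, in the first half of phase $0$. This gives $\max_c\rho_c\le bu_0$.

If the block with level $M$ has $\rho_c\le bu_j$ at the middle of phase $j$, then Lemma 12 and (11) give $\rho_c\le bu_{j+1}$ on the other block by the end of that phase. Induction gives $\max_c\rho_{T+1,c}\le bu_J$. Apply Theorem 3. □

**Proof of Corollary 6.** We may assume $T$ is large. Let $r=T^{-\gamma/2}$ and $b=\min(1,r^2\sqrt T)$, so that $r\le b$. If $2\le p\le q$, then $b=1$. If $p=1$, then $b=T^{-1/(4d-2)}$. In both cases,
$$Tr^{p+2}b^{q-p}=1.\tag{12}$$

*Lower bound.* During phase $0$, we have $\rho_c=1$ on $Q$, since $I_{k,c}\le1$ there.

If $p\ge2$, take $h_i=r$ on $P$ and $h_i=\infty$ on $Q$. Then $I_{T,i}(h)\le Tr^{\min(p,q)}+1\le2r^{-2}$ on $P$.

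If $p=1$, take $h_i=r$ on $P$ and $h_i=b$ on $Q$. Then $I_{T,i}(h)\le Trb^{q-1}+1\le2r^{-2}$ on $P$, and $I_{T,i}(h)\le T$ on $Q$.

In either case $a_T(h)\ge r^2/\sqrt2$. Hence $\rho_{T+1,c}\ge r/\sqrt2$ on $P$.

*Upper bound.* After $T/4$ steps, Lemma 12 gives $\rho_c\le w:=CT^{-1/(q+2)}$ on $P$. If $p\ge q$, apply the lemma again in phase $1$, with $S=Q$ and $u=w$. This finishes that case.

Suppose $p<q$, so that $w\le Cb$. Let $v\ge C_3\Lambda r$ with $C_3$ large. We claim that $\Delta=\lfloor T/(2\Lambda)\rfloor$ steps of phase $1$ reduce $\max_c\rho_c$ from at most $2v$ to at most $v$.

Otherwise, after these steps some shape satisfies $a_k(h)>vh_{\min}$. Then $h_{\min}>v$, so $N(\rho_t,h)\le2^d$ during these steps. On $Q$, it follows that $I_{k,i}(h)\ge\Delta/C$ and
$$h_i\ge a_k(h)\sqrt{I_{k,i}(h)}\ge v^2\sqrt{\Delta/C}\ge b.$$
On $P$ we have $h_i\ge r$. Throughout the second quarter of the run, (1) and (12) therefore give
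$$N(\rho_t,h)\le r^{-p}b^{-(q-p)}\max(1,w/b)^p\le CTr^2.$$
So $I_{k,i}(h)\ge r^{-2}/C$ on $P$. Every coordinate now has $I_{k,i}(h)\ge r^{-2}/(C\Lambda)$. This implies $a_k(h)/h_{\min}\le C\sqrt\Lambda\,r<v$, a contradiction.

At most $\Lambda$ such reductions give $\max_c\rho_{T+1,c}\le C_3\Lambda r$. Apply Theorem 3. □

## F Proof of Theorem 7

**Lower bounds.** Decreasing $M$ only shrinks the class of oracles. Replace it by $M'=\min\{M,m\sqrt T/(10\sqrt d)\}$, and take $\kappa=2$ and $\mu=M'/(R\sqrt T)$. The lower bound of Corollary 5 applies and gives
$$\mathcal E_{\rm cvx}=\tilde\Omega\Big(\frac{RM'}{\sqrt T}(m/M')^{2(1-\theta^J)}\Big).$$
Repeating the argument with $M'=m$ gives $\tilde\Omega(Rm/\sqrt T)$. These two bounds prove (a) and the lower bound in (b).

For the upper bound, we need minimization from approximate values. Results of this kind go back to Nemirovsky and Yudin (1983). We include a proof.

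**Lemma 13.** *Let $F$ be continuous and convex on a cube of dimension at most $d$, with minimum $F^*$ and range of length at most $V\ge2\epsilon$. Suppose its values are reported with error at most $\epsilon$. A deterministic method using $C\log(V/\epsilon)$ values finds a point with reported value at most $F^*+7\epsilon$.*

*Proof.* Maintain a convex body $\mathcal K$, initially the cube. By John's theorem, choose affine coordinates with $B\subset\mathcal K\subset dB$, where $B$ is the unit ball. Query an $\omega^2$-net of $\mathcal K$, for a small constant $\omega$.

Let $S_a=\{x\in\mathcal K:F(x)\le a\}$, and let $H_a$ be the convex hull of the net points with reported value at most $a$. Then $H_a\subset S_{a+\epsilon}$. Also,
$$x+2\omega^2B\subset S_a\quad\Longrightarrow\quad x\in H_{a+\epsilon}.\tag{13}$$
Indeed, for each unit vector $e$, the net point nearest to $x+\omega^2e$ lies in $S_a$ and in the half-space $\langle e,\cdot-x\rangle\ge0$. So $x$ cannot be separated from $H_{a+\epsilon}$.

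Take the least $a$ for which $H_a$ contains a ball of radius $\omega$. Replace $\mathcal K$ by
$$\mathcal K'=\mathcal K\cap(H_{a+2\epsilon}+4d\omega B).$$
Moving a point of $S_{a+\epsilon}$ a fraction $2\omega$ toward the center of that ball puts it in $H_{a+2\epsilon}$, by (13). Hence $S_{a+\epsilon}\subset\mathcal K'$.

Suppose that $a\ge F^*+7\epsilon$ in every round so far. Then $\mathcal K'$ still contains $\{F\le F^*+\epsilon\}$. By (13) and the minimality of $a$, the set $S_{a-2\epsilon}$ has inradius at most $\omega+2\omega^2$. By convexity, its dilation by $2$ about a minimizer contains $S_{a+3\epsilon}\supset H_{a+2\epsilon}$. John's theorem then places $\mathcal K'$ in a slab of width $C\omega$. For small $\omega$, the volume halves.

The set $\{F\le F^*+\epsilon\}$ occupies at least a fraction $(\epsilon/V)^d$ of the cube. So within $C\log(V/\epsilon)$ rounds, we must have $a<F^*+7\epsilon$. □

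**Upper bound in (b).** Rescale so that $m=1$ and the domain is $X\times X$, where $X=[-1,1]^n$ and $n=d/2$. Every coordinate has level $1$ at some time, so $|\partial_if|\le1$ everywhere. Let $\phi(x)=f(x,0)$. By adding a constant to $f$, assume that $\phi$ has average zero on $X$.

We learn $\phi$ uniformly to accuracy $C\epsilon$ in phase $0$, and minimize $f$ in phase $1$. There are polynomially many estimates in $1/\epsilon$. By Lemma 10, all succeed together with probability at least $3/4$, at logarithmic extra cost.

*Values of $\phi$.* Let $U,U'$ be random points in a common cube of side $s$. Query $(x,0)$, where $x$ is uniform on the segment between them. Then $\langle g_P,U-U'\rangle$ has mean $\mathbb E\phi(U)-\mathbb E\phi(U')$ and second moment at most $Cs^2$.

Following the multilevel Monte Carlo idea (Heinrich, 2001), subdivide $X$ dyadically to the first depth $D'$ with side at most $\sqrt\epsilon$. For each cube, estimate the difference between its average and its parent's average to accuracy $\epsilon/D'$. The total cost is
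$$\tilde O\Big(\epsilon^{-2}\sum_{j\le D'}2^{(n-2)j}\Big)=\tilde O(\epsilon^{-2}+\epsilon^{-1-n/2}).$$
All averages over the finest cubes are now known within $\epsilon$. Any value $\phi(x)$ can then be estimated within $2\epsilon$ using $\tilde O(1/\epsilon)$ more queries, by comparing it with the average over its finest cube.

*Uniform approximation.* The Moreau envelope $\psi(w)=\min_{x\in X}\{\phi(x)+\frac12\|x-w\|^2\}$ has a $1$-Lipschitz gradient. For $x\in X$,
$$\phi(x)=\max_{w\in[-2,2]^n}\big\{\psi(w)-\tfrac12\|x-w\|^2\big\},\tag{14}$$
with the maximum attained at $w=x+\nabla\phi(x)$.

Use Lemma 13 to estimate $\psi$ within $C\epsilon$ on a grid of mesh $\sqrt\epsilon$ covering $[-2,2]^n$. The grid has $O(\epsilon^{-n/2})$ points, as in the entropy bound of Bronshtein (1976), so this costs $\tilde O(\epsilon^{-1-n/2})$ queries. Multilinear interpolation gives $\psi$ within $C\epsilon$ on the whole cube. Equation (14) then gives $\phi$ within $C\epsilon$ on $X$.

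*Minimization.* In phase $1$, use
$$f(x,y)=\phi(x)+\int_0^1\langle\nabla_yf(x,ty),y\rangle\,dt.$$
Any value of $f$ can be estimated within $C\epsilon$ from $\tilde O(\epsilon^{-2})$ queries. Lemma 13 therefore finds a $C\epsilon$-minimizer with $\tilde O(\epsilon^{-2})$ queries.

Each phase uses $\tilde O(\epsilon^{-\max\{2,1+n/2\}})$ queries. Solving for $\epsilon$ proves (b). □
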